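\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\F}{\mathbb{F}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bth}{\bar{\theta}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[A short proof of the Li--Xing theorem]{A short proof of the Li--Xing theorem on fast Fourier transforms over finite fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $n$ be a $B$-smooth divisor of $q-1$, $q$ or $q+1$. Li and Xing proved that a polynomial over $\F_q$ of degree less than $n$, written in a suitable basis, can be evaluated at $n$ suitable points with $O(Bn\log n)$ operations in $\F_q$, given precomputed constants. (One of the points is $\infty$ when $n=q+1$.) Their proof uses algebraic function fields, and most of it is devoted to the case $n\mid q+1$. We give a self-contained proof from Horner's rule and Bluestein's chirp identity. For $n\mid q+1$ it evaluates along a geometric progression and works in the standard monomial basis, so no special basis has to be built. A separate short computation gives the same bound for the particular points and basis chosen by Li and Xing.
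\end{abstract}
\maketitle

\section{Introduction}
A discrete Fourier transform (DFT) of length $n$ turns the coefficients of a polynomial of degree less than $n$ into its values at the $n$-th roots of unity. A finite field $\F_q$ may lack these roots. One therefore allows other sets of $n$ points, and sometimes other bases of the space $\F_q[x]_{<n}$ of such polynomials, and still calls an algorithm with about $n\log n$ operations a fast Fourier transform (FFT). Li and Xing \cite{LX23} showed that an FFT exists whenever $n$ is a smooth divisor of $q-1$, $q$ or $q+1$. The purpose of this paper is to give a short proof of their theorem.

\subsection{Previous work}
An integer is \emph{$B$-smooth} if none of its prime factors exceeds $B$. For $B$-smooth $n\mid q-1$, the algorithm of Cooley and Tukey \cite{CT65}, carried over to finite fields by Pollard \cite{Pol71}, takes $O(Bn\log n)$ operations. For $n\mid q$ one evaluates on an additive subgroup, following Wang and Zhu \cite{WZ88} and Cantor \cite{Can89}. Lin, Chung and Han \cite{LCH14} reached $O(n\log n)$ in characteristic two with a basis made of products of subspace polynomials.

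Li and Xing derived both algorithms from subgroups of $\mathrm{PGL}_2(q)$ acting on $\F_q(x)$, and used a cyclic subgroup of order $q+1$ to add the case $n\mid q+1$. Their algorithm is known as the G-FFT. For primes $q$ with $q+1$ divisible by a large power of two, related constructions are the codes on the circle group of Hab\"ock, Lubarov and Nabaglo \cite{HLN23} and the circle FFT of Hab\"ock, Levit and Papini \cite{HLP24}. The simplest treatment of the G-FFT that we know, and the work closest in aim to ours, is Hab\"ock's note \cite{Hab24}.

Our tools are much older. Bluestein \cite{Blu70} and Rabiner, Schafer and Rader \cite{RSR69} reduced evaluation on a geometric progression to polynomial multiplication; see also \cite{ASU75}. We use a form of this \emph{chirp transform} without square roots, as in \cite{BS05} and \cite[Section 2.5]{HHL14}. Reed and Truong \cite{RT75} computed convolutions by FFTs over $\F_{q^2}$ for Mersenne primes $q$. The idea of computing a finite field DFT through a convolution performed in another ring is also classical \cite{Pol71,PS77}. None of these tools is ours. Our contribution is to observe that they prove the theorem of \cite{LX23}, with a better basis, and to identify the G-FFT explicitly with an ordinary DFT.

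\subsection{Sketch of the known techniques for $n\mid q+1$}
The proof in \cite{LX23} sets up a new recursion on an orbit of a cyclic group of order $n$. A chain of subgroups gives a tower of subfields of $\F_q(x)$, in which a place of degree two is totally ramified. From the tower one builds a basis of a Riemann--Roch space of dimension $2n+1$, and shows that $n$ of its elements become a basis of $\F_q[x]_{<n}$ after rescaling. When $n=q+1$, the multipliers in the recursion have poles at some evaluation points, and these are handled separately at every level.

Hab\"ock \cite{Hab24} removes the abstract algebra for prime fields, with a recursion along the doubling map of the circle group. His version still needs an adapted space of rational functions, a basis of that space, and a rule for an exceptional point.

\subsection{Our result and comparisons}
We prove \cite[Theorem 1.1]{LX23} in the following form. We name the basis in each case, since with an arbitrary basis (the Lagrange basis, say) there would be nothing to prove.

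\begin{theorem}\label{thm:main}
Let $q$ be a prime power and let $n\ge2$ be a $B$-smooth divisor of $q-1$, $q$ or $q+1$. Choose a basis $\cB$ of $\F_q[x]_{<n}$ and a set $\calP$ of $n$ points as follows.
\begin{enumerate}
\item If $n\mid q-1$, then $\cB=\{1,x,\dots,x^{n-1}\}$ and $\calP$ is the group of $n$-th roots of unity.
\item If $n\mid q$, then $\calP$ is an additive subgroup of order $n$ and $\cB$ is its Lin--Chung--Han basis \eqref{eq:LCH}.
\item If $n\mid q+1$, then $\cB=\{1,x,\dots,x^{n-1}\}$. For $n<q+1$ take $\calP=\{1,g,\dots,g^{n-1}\}$, where $g$ generates $\F_q^*$. For $n=q+1$ take $\calP=\F_q\cup\{\infty\}$, where $f(\infty)$ means the coefficient of $x^{n-1}$ in $f$.
\end{enumerate}
Then the values on $\calP$ of any $f\in\F_q[x]_{<n}$ can be computed from its coordinates in $\cB$ with $O(Bn\log n)$ operations in $\F_q$, using $O(n)$ precomputed constants. The implied constants are absolute.
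\end{theorem}

\begin{remark}
\begin{enumerate}
\item Cases (1) and (2) use the same bases and points as \cite{LX23}. In case (3), \cite{LX23} needs a special basis, and the change to the standard basis described in \cite[Remark 4.7]{LX23} costs $O(M(n)\log n)$, where $M(n)$ is the cost of polynomial multiplication. Here no change of basis occurs.
\item For $n=q+1$ our points are those of \cite{LX23}. For a proper divisor of $q+1$ we use the freedom, which their theorem allows, to choose the points. Nothing is lost by this choice: Theorem~\ref{thm:orbit} proves the same bound for their points and their basis, for every $B$-smooth $n\mid q+1$.
\item The FFT over $\F_{q^2}$ is set aside in \cite[Remark 1.2(3)]{LX23} because almost none of its evaluation points lie in $\F_q$. Our proof shows that it nevertheless yields an FFT with points in $\F_q$.
\end{enumerate}
\end{remark}

Table~\ref{tab} compares the proofs for $n\mid q+1$. Our concern is the proof and the asymptotic bound, and we make no claim about constant factors in practice.

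\begin{table}[ht]
\caption{FFTs of smooth length $n\mid q+1$}\label{tab}
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
 & \textbf{setting} & \textbf{basis} & \textbf{method}\\ \hline
\cite{LX23} & all $q$, all radices & special & recursion in a tower of function fields\\ \hline
\cite{Hab24} & $q$ prime, radix $2$ & special & recursion on the circle group\\ \hline
Theorem~\ref{thm:main}(3) & all $q$, all radices & standard & one polynomial product\\ \hline
Theorem~\ref{thm:orbit} & all $q$, all radices & as in \cite{LX23} & change of variable and one DFT\\ \hline
\end{tabular}
\end{table}

\subsection{Our techniques}
The cases $n\mid q-1$ and $n\mid q$ follow from one counting argument for Horner's rule, which is the common core of \cite{CT65} and \cite{LCH14}. For $n\mid q+1$ we design no new recursion, and no group acts on our points. The hypothesis is used only through $n\mid q^2-1$: the first case then applies over $\F_{q^2}$, so polynomials over $\F_q$ can be multiplied quickly. The identity
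\[
ij=\binom{i+j}{2}-\binom{i}{2}-\binom{j}{2}
\]
turns evaluation at $1,g,g^2,\dots$ into a single multiplication.

\subsection{Organization}
Section~\ref{sec:prelim} fixes the conventions. Sections~\ref{sec:horner} and~\ref{sec:chirp} contain the whole proof of Theorem~\ref{thm:main}. Section~\ref{sec:orbit}, which that proof does not use, treats the points and basis of \cite{LX23}. Section~\ref{sec:concl} has closing comments.

\section{Preliminary}\label{sec:prelim}
We count additions, subtractions and multiplications of field elements. As in \cite{LX23}, constants that do not depend on the input polynomial may be precomputed. An element of $\F_{q^2}$ is stored as a pair $(a,b)\in\F_q^2$ standing for $a+b\theta$, with a fixed $\theta\in\F_{q^2}\setminus\F_q$. Thus one operation in $\F_{q^2}$ costs $O(1)$ operations in $\F_q$. The group of $d$-th roots of unity is written $\mu_d$.

Throughout, $n\ge2$ is $B$-smooth, and we fix a factorization
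\[
n=p_1\cdots p_r\quad(2\le p_i\le B),\qquad d_i=p_1\cdots p_i,\qquad d_0=1.
\]
Then $r\le\log_2n$. Let $E$ be the set of integer vectors $\be=(e_0,\dots,e_{r-1})$ with $0\le e_i<p_{i+1}$. By mixed-radix expansion, $\be\mapsto\sum_i e_id_i$ is a bijection from $E$ to $\{0,\dots,n-1\}$.

\section{Fast Fourier transform via Horner's rule}\label{sec:horner}
This section proves cases (1) and (2) of Theorem~\ref{thm:main}.

\subsection{An evaluation lemma}

\begin{lemma}\label{lem:horner}
Let $K$ be a field, $S\subset K$ a finite set, and $x_0,\dots,x_{r-1}\in K[x]$ polynomials with $\deg x_i=d_i$. Suppose that, for each $i$, the tuple $(x_i(\alpha),\dots,x_{r-1}(\alpha))$ takes at most $n/d_i$ values as $\alpha$ runs over $S$. Then the products $x_0^{e_0}\cdots x_{r-1}^{e_{r-1}}$, $\be\in E$, form a basis of $K[x]_{<n}$. A polynomial given in this basis can be evaluated on $S$ with at most $2Bn\log_2n$ operations in $K$ and $2n$ precomputed constants.
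\end{lemma}

\begin{proof}
The products have degrees $0,1,\dots,n-1$, so they form a basis. The input is thus a polynomial $F(T_0,\dots,T_{r-1})$, of degree less than $p_{i+1}$ in $T_i$, with $f=F(x_0,\dots,x_{r-1})$. For $i=r-1,\dots,0$ in turn, compute the polynomials
\[
F\bigl(T_0,\dots,T_{i-1},x_i(\alpha),\dots,x_{r-1}(\alpha)\bigr),\qquad\alpha\in S,
\]
once for each value of the tuple. There are at most $n/d_i$ of them, with $d_i$ coefficients each. Each of these at most $n$ coefficients comes from the previous stage by Horner's rule in $T_i$, in fewer than $2p_{i+1}\le 2B$ operations. The stage $i=0$ gives the values $f(\alpha)$. There are $r\le\log_2 n$ stages, and they use at most $\sum_i n/d_i\le2n$ constants $x_i(\alpha)$.
\end{proof}

\subsection{Instantiation}

\begin{corollary}\label{cor:mult}
Let $K$ be a finite field with $n\mid |K|-1$, and let $\gamma\in K^*$. A polynomial in $K[x]_{<n}$, given in the standard basis, can be evaluated on $\gamma\mu_n$ with $O(Bn\log n)$ operations in $K$ and $O(n)$ constants.
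\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:horner} with $x_i=x^{d_i}$. The products are $1,x,\dots,x^{n-1}$. The $i$-th tuple is determined by $\alpha^{d_i}$, which lies in the set $\gamma^{d_i}\mu_{n/d_i}$ of size $n/d_i$.
\end{proof}

Taking $K=\F_q$ and $\gamma=1$ gives Theorem~\ref{thm:main}(1).

Now let $n\mid q$. Then $n=p^r$, where $p\le B$ is the characteristic, and we take every $p_i=p$. Given an additive subgroup $W\subset\F_q$ of order $n$, choose subgroups $0=W_0\subset\dots\subset W_r=W$ with $|W_i|=p^i$. The Lin--Chung--Han basis is
\begin{equation}\label{eq:LCH}
\{\ell_0^{e_0}\cdots\ell_{r-1}^{e_{r-1}}:\be\in E\},\qquad \ell_i=\prod_{w\in W_i}(x-w).
\end{equation}

\begin{corollary}\label{cor:add}
Let $n\mid q$. A polynomial in $\F_q[x]_{<n}$, given in the basis \eqref{eq:LCH}, can be evaluated on $W$ with $O(Bn\log n)$ operations in $\F_q$ and $O(n)$ constants.
\end{corollary}

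\begin{proof}
Apply Lemma~\ref{lem:horner} with $x_i=\ell_i$. For $j\ge i$, translation by an element of $W_i$ permutes the factors of $\ell_j$. So the $i$-th tuple is constant on each of the $n/d_i$ cosets of $W_i$ in $W$.
\end{proof}

This is Theorem~\ref{thm:main}(2).

\begin{remark}
The lemma also covers the general affine groups of \cite[Theorem 3.2]{LX23}. Let $G_0\subset\dots\subset G_r$ be groups of maps $x\mapsto ax+b$ with $|G_i|=d_i$, and put $x_i=\prod_{\tau\in G_i}\tau(x)$. An orbit of $G_r$ is a union of at most $n/d_i$ orbits of $G_i$, and $x_i,\dots,x_{r-1}$ are constant on each of them.
\end{remark}

\section{Fast Fourier transform via one polynomial product}\label{sec:chirp}
We turn to the case $n\mid q+1$. The first step is the usual multiplication by FFT, carried out over $\F_{q^2}$.

\begin{lemma}\label{lem:prod}
If $n\mid q+1$, then two polynomials in $\F_q[x]_{<2n}$ can be multiplied with $O(Bn\log n)$ operations in $\F_q$ and $O(n)$ constants.
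\end{lemma}

\begin{proof}
Cut each factor into at most four blocks of $\lceil n/2\rceil$ consecutive coefficients. Up to $O(n)$ additions, it suffices to compute at most $16$ products $h=uv$ of two blocks, and each of these has degree at most $2\lceil n/2\rceil-2<n$.

Since $n\mid q^2-1$, there is an element $\omega\in\F_{q^2}^*$ of order $n$, and $n\ne0$ in $\F_q$. Evaluate $u$ and $v$ on $\mu_n$, and form $H(x)=\sum_{j<n}u(\omega^j)v(\omega^j)x^j$. Writing $h=\sum_{l<n}h_lx^l$, we have
\[
H(\omega^{-k})=\sum_{l<n}h_l\sum_{j<n}\omega^{j(l-k)}=nh_k\qquad(0\le k<n).
\]
So $h$ is found by three evaluations on $\mu_n$ and $O(n)$ further operations. Now apply Corollary~\ref{cor:mult} with $K=\F_{q^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(3)]
Precompute $t_k=g^{k(k-1)/2}$ and $t_k^{-1}$ for $0\le k\le 2n-2$. These satisfy $t_{i+j}=t_it_jg^{ij}$. Given $f=\sum_{i<n}a_ix^i$, use Lemma~\ref{lem:prod} to compute
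\begin{equation}\label{eq:chirp}
\Bigl(\sum_{i=0}^{n-1}\frac{a_i}{t_i}\,x^{n-1-i}\Bigr)\Bigl(\sum_{k=0}^{2n-2}t_kx^k\Bigr).
\end{equation}
For $0\le j<n$, the coefficient of $x^{n-1+j}$ in this product is
\[
\sum_{i=0}^{n-1}\frac{a_i}{t_i}\,t_{i+j}=t_j\sum_{i=0}^{n-1}a_ig^{ij}=t_jf(g^j).
\]
Hence we obtain $f(1),f(g),\dots,f(g^{n-1})$ with $O(Bn\log n)$ operations.

If $n<q+1$, then $n\le q-1$ because $q\nmid q+1$, so these $n$ points are distinct. If $n=q+1$, they cover $\F_q^*$, and the two remaining values are $f(0)=a_0$ and $f(\infty)=a_{n-1}$.
\end{proof}

The proof of Theorem~\ref{thm:main} is now complete.

\begin{remark}
The same proof works for any $B$-smooth $n\le q-1$ dividing $q^k-1$, with $\F_{q^k}$ in place of $\F_{q^2}$, and takes $O(k^2Bn\log n)$ operations. For example, it gives the bound $O(Bn\log n)$ for $B$-smooth divisors $n\le q-1$ of $q^2+1$ or $q^2\pm q+1$.
\end{remark}

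\begin{example}
Let $q=7$, $n=4$ and $g=3$, so that $(t_0,\dots,t_6)=(1,1,3,6,1,4,6)$. For $f=1+2x+3x^2+4x^3$, the first factor of \eqref{eq:chirp} is $x^3+2x^2+x+3$. The coefficients of $x^3,\dots,x^6$ in the product are $3,2,0,2$. Dividing by $1,1,3,6$ gives $3,2,0,5$, which are the values of $f$ at $1,3,2,6$.
\end{example}

\section{Fast Fourier transform via a change of variable}\label{sec:orbit}
Let $n\mid q+1$ and $K=\F_{q^2}$. We show that the particular transform of \cite[Theorem 4.6]{LX23} also follows from Corollary~\ref{cor:mult}. The change of variable is the Cayley transform, the familiar identification of the projective line with the circle group that also underlies \cite{HLP24,Hab24}.

We first recall the definitions from \cite{LX23}; none of the results proved there is used. Let $x^2+ax+b\in\F_q[x]$ be primitive, and let $\sigma(x)=-1/(bx+a)$. The fixed points $\theta$ and $\bth=\theta^q$ of $\sigma$ are the reciprocals of the roots of $x^2+ax+b$, so $\theta$ generates $K^*$. Put
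\[
z=\frac{x-\theta}{x-\bth},\qquad\delta=\bth-\theta,\qquad\text{so that}\qquad x=\bth+\frac{\delta}{z-1}.
\]
We have $\sigma(x)-\theta=b\theta\,\sigma(x)(x-\theta)$, and likewise for $\bth$. Hence $\sigma$ multiplies $z$ by $\theta^{1-q}$, which has order $q+1$. It follows that $\langle\sigma\rangle$ has a subgroup $G_i$ of order $d_i$, acting on $z$ as multiplication by $\mu_{d_i}$. In particular $z$ maps the orbit $\cO_i=G_i\cdot\infty$ onto $\mu_{d_i}$.

The evaluation set of \cite{LX23} is an orbit of $G_r$ in $\F_q\cup\{\infty\}$. For $0\le i<r$ put $s_i=\sum_{\tau\in G_i}\tau(x)$, and let $\lambda_{i,1},\lambda_{i,2},\dots$ be the distinct values of $s_i$ on $\cO_{i+1}\setminus\cO_i$, in any order. We shall see that they are finite and that there are $p_{i+1}-1$ of them. Up to a common nonzero scalar, the basis of \cite[Lemma 4.5]{LX23} consists of the functions
\begin{equation}\label{eq:LX}
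b_{\be}=D(x)\prod_{i=0}^{r-1}\prod_{k=1}^{e_i}\frac1{s_i-\lambda_{i,k}}\quad(\be\in E),\qquad D(x)=\prod_{\alpha\in\cO_r\setminus\{\infty\}}(x-\alpha).
\end{equation}

\begin{lemma}\label{lem:cayley}
For each $0\le i<r$ there is a basis $\{\varphi_{i,e}:0\le e<p_{i+1}\}$ of $K[T]_{<p_{i+1}}$ such that
\[
b_{\be}=\frac{(x-\bth)^{n-1}}{n}\prod_{i=0}^{r-1}\varphi_{i,e_i}(z^{d_i})\qquad\text{for all }\be\in E.
\]
\end{lemma}

\begin{proof}
Write $w_i=z^{d_i}$. For $\zeta\in\mu_{d_i}$ we have $1/(\zeta z-1)=\sum_{k<d_i}(\zeta z)^k/(w_i-1)$. Summing over $\zeta$ gives
\[
s_i=d_i\bth+\frac{d_i\delta}{w_i-1},
\]
where $d_i\delta\neq0$. On $\cO_{i+1}\setminus\cO_i$, the values of $w_i$ are the $p_{i+1}-1$ elements of $\mu_{p_{i+1}}\setminus\{1\}$. Number them $\eta_{i,k}$ so that $w_i=\eta_{i,k}$ corresponds to $s_i=\lambda_{i,k}$. Then
\[
\frac1{s_i-\lambda_{i,k}}=c_{i,k}\,\frac{w_i-1}{w_i-\eta_{i,k}},\qquad c_{i,k}=\frac{1-\eta_{i,k}}{d_i\delta}\ne0.
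\]
Next,
\[
D(x)=\frac{(x-\bth)^{n-1}}{n}\,(1+z+\dots+z^{n-1})=\frac{(x-\bth)^{n-1}}{n}\prod_{i=0}^{r-1}\prod_{k=1}^{p_{i+1}-1}(w_i-\eta_{i,k}).
\]
Indeed, the middle expression is a monic polynomial in $x$ of degree $n-1$ that vanishes on $\cO_r\setminus\{\infty\}$, and the inner products $(w_{i+1}-1)/(w_i-1)$ telescope. Substituting into \eqref{eq:LX} gives the claimed formula with
\[
\varphi_{i,e}(T)=c_{i,1}\cdots c_{i,e}\,(T-1)^e\prod_{k=e+1}^{p_{i+1}-1}(T-\eta_{i,k}).
\]
This polynomial has degree $p_{i+1}-1$ and vanishes to order exactly $e$ at $T=1$. So for fixed $i$ the $\varphi_{i,e}$ form a basis.
\end{proof}

\begin{theorem}\label{thm:orbit}
Let $n\ge 2$ be a $B$-smooth divisor of $q+1$, and let $\calP$ be any orbit of $G_r$ in $\F_q\cup\{\infty\}$. The functions \eqref{eq:LX} form a basis of $\F_q[x]_{<n}$. A polynomial $f$ given in this basis can be evaluated on $\calP$ with $O(Bn\log n)$ operations in $\F_q$ and $O(n+B^2\log n)$ constants. As before, $f(\infty)$ is the coefficient of $x^{n-1}$.
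\end{theorem}

\begin{proof}
If $f=\sum_{\be}a_{\be}b_{\be}$ with $a_{\be}\in\F_q$, then Lemma~\ref{lem:cayley} gives
\[
f=(x-\bth)^{n-1}A(z),\qquad A(T)=\frac1n\sum_{\be\in E}a_{\be}\prod_{i=0}^{r-1}\varphi_{i,e_i}(T^{d_i})\in K[T]_{<n}.
\]
The coefficients of $A$ are obtained from the array $(a_{\be}/n)$ by applying, along each index $e_i$ in turn, the invertible $p_{i+1}\times p_{i+1}$ matrix of coefficients of the $\varphi_{i,e}$. This takes $O(n\sum_ip_i)=O(Bn\log n)$ operations and $\sum_ip_i^2$ constants. It also shows that $f=0$ only if every $a_{\be}=0$. As the $n$ functions $b_{\be}$ lie in $K[x]_{<n}\cap\F_q(x)=\F_q[x]_{<n}$, they form a basis.

The set $z(\calP)$ is a coset $\gamma\mu_n$ in $K^*$, so Corollary~\ref{cor:mult} evaluates $A$ on it. Finally, $f(\alpha)=(\alpha-\bth)^{n-1}A(z(\alpha))$ for $\alpha\in\calP\cap\F_q$, with the first factor precomputed, and $f(\infty)=A(1)$.
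\end{proof}

\begin{remark}
Each step can be undone within the same bound: undo the scaling, invert the DFT as in the proof of Lemma~\ref{lem:prod} to recover $A(\gamma T)$ and hence $A$, and apply the inverse matrices. This gives the inverse transform of \cite[Remark 4.7]{LX23}.
\end{remark}

\section{Conclusion}\label{sec:concl}
The theorem of Li and Xing needs only the divide-and-conquer step shared by the multiplicative and additive FFTs. Smooth divisors of $q+1$ reduce to the multiplicative case over $\F_{q^2}$. The chirp identity does this in the standard basis on a geometric progression, and the Cayley transform does it in the Li--Xing basis on a group orbit. For $n\mid q$ our bound, like theirs, is for the Lin--Chung--Han basis; see \cite{SBG26} for recent work on additive FFTs in the standard basis.

\end{document}
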